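\documentclass[12pt,draftclsnofoot,onecolumn,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Sg}{\mathsf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Expansion Coding for the Gaussian Channel with an Order-Optimal Number of Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
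Expansion coding builds an analog code by adding independently coded binary levels. It was designed for the exponential distribution, which is exactly a weighted sum of independent bits. By Cram\'er's theorem, the Gaussian distribution has no such representation. It is shown here that this obstruction is exponentially small. With suitable amplitudes and biases, $O(\log(1/\epsilon))$ independent bits, followed by the fair binary digits of a uniform variable, reproduce the Gaussian to within relative entropy $\epsilon$. As a result, $C+O(\log(1/\epsilon))$ levels with successive decoding come within $\epsilon$ bits of the capacity $C$ of the Gaussian channel, uniformly in the SNR. For $\SNR\ge1$ and small $\epsilon$, a matching converse is proved: every additive superposition of independently coded binary levels needs $C+\Omega(\log(1/\epsilon))$ of them, whatever the codes and the decoder. The achievability result extends to the capacity regions of scalar Gaussian multiple access and broadcast channels, and has a counterpart for Gaussian source coding. The expansion comes from a fixed point theorem, and the constants are not optimized.
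\end{abstract}

\section{Introduction}

\subsection{Background}

The capacity of the additive white Gaussian noise (AWGN) channel is attained by a Gaussian input, whereas the best understood codes are binary. The simplest way to connect the two is to scale several binary codewords and add them. The encoders then share no information, and the receiver can decode and subtract the codewords one at a time. The number of levels measures the cost of this architecture.

Si, Koyluoglu, Appaiah and Vishwanath \cite{Si} showed that few levels are needed when the noise is exponential. The binary digits of an exponential variable are independent \cite{Marsaglia,Si}, so each digit can carry its own code. For $\SNR\ge1/\epsilon$, their expansion coding scheme comes within $O(\epsilon)$ of capacity with about $\log\SNR+2\log(1/\epsilon)$ levels. They propose the method for any decomposable distribution, and the conference version \cite{Koyluoglu} names Gaussian and multiuser channels as the next targets.

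The Gaussian distribution, however, does not decompose in this way. Every independent summand of a Gaussian variable is Gaussian \cite{Cramer}, so not even one bit can be split off. The central limit theorem provides an approximate substitute, but its error decays only polynomially in the number of levels. This leaves the question of whether the Gaussian channel requires many more levels than the exponential one.

\subsection{Contributions and Organization}

We show that it does not. Let $m^*(\SNR,\epsilon)$ be the least number of independently coded binary levels whose sum achieves a rate within $\epsilon$ bits of $C=\frac12\log(1+\SNR)$. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}
m^*(\SNR,\epsilon)=C+\Theta\bigl(\log(1/\epsilon)\bigr)\qquad\text{for }\SNR\ge1,\ \epsilon\le\epsilon_0,
\label{eq:intro}
\end{equation}
where $\epsilon_0$ and the implied constants are absolute. The upper bound holds at every SNR. Unlike in \cite{Si}, the amplitudes are not all powers of two, and each level is decoded from the real channel output instead of from one of its digits.

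The upper bound rests on an approximate binary expansion of the Gaussian (Theorem~\ref{thm:expansion}). One expansion serves every SNR and every noise distribution of a given variance, so it also applies to multiuser channels. It further gives a Gaussian source code of rate $R(D)+\epsilon$ with $O(R(D)+\log(1/\epsilon))$ levels.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:channel} presents the expansion and the channel coding results, Section~\ref{sec:source} treats source coding, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Related Work}
\label{sec:related}

Duan, Rimoldi and Urbanke \cite{Duan} observed that a sum of many independent binary codewords approaches the AWGN capacity with no shaping code. Designs with unequal amplitudes appear in \cite{MaPing,Cronie}, and the binomial constellation is analyzed in \cite{WuVerdu,AbbeBarron}. To our knowledge, the published guarantees for this architecture decay only polynomially in the number $m$ of levels. With unbiased levels this is unavoidable (Remark~\ref{rem:fair}).

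Faster convergence is known outside this architecture. For unrestricted constellations, the gap to capacity is exponentially small in the number of points \cite{WuVerdu,MaWuYang}. Polar lattices \cite{Liu} achieve capacity with dependent levels, each shaped conditionally on the earlier ones. Such schemes can use fewer levels than \eqref{eq:intro}, and our converse does not apply to them.

In probability, Klartag and Sodin \cite{Klartag} showed that well chosen weights improve the Berry--Esseen rate to $O(1/m)$. We borrow their averaging over weights to control high frequencies. Kuperberg \cite{Kuperberg} matched $2m$ moments of the uniform distribution with $m$ weighted fair bits, and noted that cumulants obstruct the Gaussian analog. The discrete Gaussian is an infinite sum of independent biased bits of equal amplitude, by Jacobi's triple product \cite{Kemp,Salminen}. That identity is the starting point of our construction.

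Three other ideas have precedents. Placing zeros at the quantiles of a density is standard in weighted polynomial approximation \cite{Totik}. Topological arguments produce equal-weight quadratures of optimal size in \cite{BRV,Kane}. The first step of our converse follows the idea of the stability theory for Cram\'er's theorem \cite{Linnik}.

\section{Expansion Channel Coding}
\label{sec:channel}

\subsection{Intuition}

Let $\B$ be a Bernoulli variable with parameter $p=1/(1+e^{a\tau})$. Then
\begin{equation}
\E[e^{sa\B}]=(1-p)\bigl(1+e^{a(s-\tau)}\bigr),
\label{eq:mgf}
\end{equation}
and the zeros closest to the real axis are $\tau\pm i\pi/|a|$. Choosing a level therefore amounts to choosing a point in the upper half plane. In the expansion of an exponential variable of rate $\lambda$, these points lie on the vertical line $\re s=\lambda$. The Gaussian moment generating function has no zeros, so an approximate expansion must keep the points away from the origin and make their higher order effects cancel there.

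For the discrete Gaussian the points are evenly spaced on a horizontal line, which requires infinitely many levels. We bend this line so that it approaches the real axis exponentially fast. The amplitudes then grow along the curve, and finitely many points suffice. Finally, we slide the points along the curve until the first $k$ cumulants are exactly Gaussian. This turns out to be possible with $O(k)$ points.

\subsection{AWGN Channel Coding Problem Setup}

Throughout, $\log$ is to base two, $\G$ is a standard Gaussian variable, and $D(\cdot\|\cdot)$ is relative entropy. The letters $A$ and $c$ denote positive absolute constants that may change between statements. The channel is
\[
\Y_i=\X_i+\Z_i,\qquad i=1,\dots,n,
\]
with independent standard Gaussian noise variables $\Z_i$.

An \emph{$m$-level expansion code} has independent uniform messages $\mathsf M_1,\dots,\mathsf M_m$ and input
\[
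\X_i=\sum_{l=1}^m x_{i,l}(\mathsf M_l),\qquad \frac1n\sum_{i=1}^n\E[\X_i^2]\le\SNR,
\]
where each function $x_{i,l}$ takes at most two real values. These values may depend on $i$ and $l$, and the decoder is arbitrary. Let $C_m$ be the supremum of the total rates achievable with vanishing error probability, and define
\[
m^*(\SNR,\epsilon)\triangleq\min\{m: C_m\ge C-\epsilon\}.
\]

Suppose that $\X$ is an affine function of independent bits $\B_1,\dots,\B_m$ and that $\E[\X^2]<\SNR$. By the multiple access coding theorem \cite{ElGamal}, one binary code per level with successive decoding achieves
\begin{equation}
\sum_{l=1}^m I(\B_l;\Y|\B_1,\dots,\B_{l-1})=I(\X;\Y).
\label{eq:chain}
\end{equation}
Subtracting the decoded levels plays the role of decoding the carries in \cite{Si}.

\subsection{Binary Expansion of Gaussian Distribution}

Let $\Sg_j$ and $\Sg_j'$ denote independent fair signs. Each is a centered and scaled bit, and $\sum_{j\ge1}2^{-j}\Sg_j$ is uniform on $[-1,1]$. The following lemma is the central step. It completes a given sum of fair digits to a variable whose first $k$ cumulants are Gaussian.

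\begin{lemma}
\label{lem:match}
There are an absolute constant $\delta\in(0,1)$ and an absolute positive integer $A_0$ with the following property. Let $k\ge2$, $N=A_0k$, $b_1,\dots,b_k\in[0,1]$, and
\[
\mathsf W\triangleq\sum_{j=1}^k b_j\Sg_j'+\sum_{j=1}^\infty2^{-j}\Sg_j.
\]
Then there exist at most $N$ Bernoulli variables $\B_l$ with parameters $p_l$, independent of each other and of the signs, and real amplitudes $a_l$, such that $\mathsf T\triangleq\sum_la_l(\B_l-p_l)+\mathsf W$ satisfies
\begin{equation}
\E[e^{s\mathsf T}]=e^{Ns^2/2+\Delta(s)},\qquad|\Delta(s)|\le64\,(|s|/\delta)^{k+1},
\label{eq:match}
\end{equation}
for all complex $s$ with $|s|\le\delta/2$, where $\Delta$ is analytic.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:match}.
\end{proof}

The weights $b_j$ remain free, and we use them to suppress the characteristic function outside this disc. The outcome is a Gaussian counterpart of the binary expansion of the exponential distribution.

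\begin{theorem}
\label{thm:expansion}
For every integer $k\ge2$, there exist $L\le Ak$, real amplitudes $a_l$, parameters $p_l\in(0,1/2]$ and $u\in(0,1]$ such that
\begin{equation}
\hat\G\triangleq\sum_{l=1}^La_l(\B_l-p_l)+u\sum_{j=1}^\infty2^{-j}\Sg_j,
\label{eq:expansion}
\end{equation}
with all digits independent and $\Pr\{\B_l=1\}=p_l$, has the same first $k$ moments as $\G$ and satisfies
\[
D(\hat\G\|\G)\le2^{-k}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:expansion}.
\end{proof}

We write $\hat\G_J$ for \eqref{eq:expansion} with the second sum restricted to $j\le J$. It has $L+J$ levels and variance less than one. The discarded part is independent of $\hat\G_J$, has mean zero, and is at most $2^{-J}$ in absolute value.

\begin{remark}
The least Kolmogorov distance from $\G$ to a sum of $m$ independent two-valued variables lies between $2^{-m-1}$ and $A2^{-cm}$. The upper bound follows by taking $J=k$ and applying Pinsker's inequality to $\hat\G$. The lower bound holds because some atom of the sum has mass at least $2^{-m}$.
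\end{remark}

\subsection{Expansion Coding for AWGN Channel}

\subsubsection{Achievable rate}

We state the rate bound for several inputs and arbitrary noise, since the proof is the same. It uses the dithering argument of Ozarow and Wyner \cite{Ozarow}, with the discarded digits as the dither.

\begin{theorem}
\label{thm:rate}
Let $0<\epsilon\le1/2$ and $\Gamma>0$, and set
\[
k=\lceil\log(2/\epsilon)\rceil,\qquad J=\left\lceil\tfrac12\log\tfrac{1+\Gamma}{\epsilon}\right\rceil+1,
\]
so that $\hat\G_J$ has at most $\frac12\log(1+\Gamma)+A\log(1/\epsilon)$ levels. Let $\X$ be a vector of $d$ independent copies of $\hat\G_J$, and let $\Y=\bH\X+\Z$, where $\bH$ is a real matrix with operator norm at most $\sqrt\Gamma$. If $\Z$ is independent of $\X$ and has mean zero and covariance at most $\mathbf I$, then
\[
I(\X;\Y)\ge\tfrac12\log\det(\mathbf I+\bH^{\top}\bH)-d\epsilon.
\]
\end{theorem}
\begin{proof}
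Let $\U$ be the vector of discarded parts, with covariance $v\mathbf I$, where $v\le4^{-J}$. Put $\Sigma=(\mathbf I+\bH^\top\bH)^{-1}$. The estimation error
\[
\mathsf V\triangleq\X+\U-\Sigma\bH^\top\Y=\Sigma\X-\Sigma\bH^\top\Z+\U
\]
has covariance at most $\Sigma^2+\Sigma\bH^\top\bH\Sigma+v\mathbf I=\Sigma+v\mathbf I$. Hence
\begin{align*}
I(\X;\Y)&\overset{(a)}{\ge}I(\X+\U;\Y)\ \ge\ h(\X+\U)-h(\mathsf V)\\
&\overset{(b)}{\ge}-d2^{-k}-\tfrac12\log\det(\Sigma+v\mathbf I)\\
&\overset{(c)}{\ge}\tfrac12\log\det\Sigma^{-1}-d\left[2^{-k}+\tfrac12\log\bigl(1+4^{-J}(1+\Gamma)\bigr)\right],
\end{align*}
where
\begin{itemize}
\item[$(a)$] is the data processing inequality;
\item[$(b)$] uses $h(\hat\G)=h(\G)-D(\hat\G\|\G)$ and the Gaussian upper bound on $h(\mathsf V)$;
\item[$(c)$] holds because the eigenvalues of $\Sigma^{-1}$ are at most $1+\Gamma$.
\end{itemize}
The bracket is at most $\epsilon/2+(\epsilon/8)\log e\le\epsilon$.
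\end{proof}

\subsubsection{Necessary number of levels}

Counting bits gives only $m\ge C-\epsilon$. To obtain the second term, we condition the output on a large value. The levels must still carry nearly $C$ bits under this conditioning. If $m$ is close to $C$, most of them therefore stay almost fair and contribute little to the large value. The few others would need large amplitudes, which is incompatible with a nearly Gaussian output.

\begin{lemma}
\label{lem:converse}
There are absolute constants $c,\epsilon_1>0$ with the following property. Let $\Y$ be the sum of $m$ independent variables, each taking at most two values, and an independent Gaussian variable of variance $\sigma^2\in(0,1/2]$. If $D(\Y\|\G)\le\epsilon\le\epsilon_1$, then
\[
m\ge\log(1/\sigma)+c\log(1/\epsilon).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

The two bounds combine into the main result.

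\begin{theorem}
\label{thm:main}
There are absolute constants $A,c,\epsilon_0>0$ such that
\begin{enumerate}
\item for all $\SNR>0$ and $0<\epsilon\le1/2$,
\[
m^*(\SNR,\epsilon)\le C+A\log(1/\epsilon),
\]
and this is achieved with successive decoding;
\item for all $\SNR\ge1$ and $0<\epsilon\le\epsilon_0$,
\[
m^*(\SNR,\epsilon)\ge C+c\log(1/\epsilon).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, use the input $\sqrt{\SNR}\,\hat\G_J$ in \eqref{eq:chain}, and apply Theorem~\ref{thm:rate} with $d=1$ and $\Gamma=\SNR$.

For the second part, suppose that $C_m\ge C-\epsilon$. By Fano's inequality, some $m$-level code satisfies $\frac1n\sum_iI(\X_i;\Y_i)\ge C-2\epsilon$. Put $\sigma=(1+\SNR)^{-1/2}$. Then
\[
D(\sigma\Y_i\|\G)=C-I(\X_i;\Y_i)+\tfrac12\sigma^2\bigl(\E[\X_i^2]-\SNR\bigr)\log e.
\]
Averaging over $i$ and using the power constraint, we find an $i$ with $D(\sigma\Y_i\|\G)\le2\epsilon$. The variables $x_{i,l}(\mathsf M_l)$ are independent, $\sigma^2\le1/2$, and $\log(1/\sigma)=C$. Lemma~\ref{lem:converse} gives $m\ge C+c\log(1/(2\epsilon))$, which proves the claim after adjusting the constants.
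\end{proof}

\begin{remark}
\label{rem:fair}
Biased levels are essential. Suppose that $\SNR\ge1$ and that the input is a weighted sum of $m$ fair signs at full power. The normalized output is $\Y=\sum_la_l\Sg_l+\sigma\Z$ with $\sum_la_l^2=1-\sigma^2\ge1/2$. Since $\cos a\le e^{-a^2/2-a^4/12}$ for $|a|\le1$, we have $\E[\cos\Y]\le e^{-1/(48m)}\E[\cos\G]$. By Pinsker's inequality, the gap to capacity $D(\Y\|\G)$ is at least $c/m^2$.
\end{remark}

\subsection{Generalization}

Theorem~\ref{thm:rate} uses only the covariance of the noise. In particular, the noise may include the expanded signals of other users.

\begin{corollary}
\label{cor:network}
Consider a scalar Gaussian multiple access or broadcast channel with independent messages, in which the total SNR at each receiver is at most $\Gamma$. Let $(R_1,\dots,R_d)$ lie in its capacity region, and let $0<\epsilon\le1/2$. Then the rates $\max\{R_j-\epsilon,0\}$ are achievable by adding independently coded binary levels, with at most $\frac12\log(1+\Gamma)+A\log(1/\epsilon)$ levels per user.
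\end{corollary}
\begin{proof}
Both regions are attained by independent Gaussian signals, one per user \cite{ElGamal}. Replace each by a correspondingly scaled copy of $\hat\G_J$.

For the multiple access channel, condition on the inputs outside a set $\mathcal S$ of users. By Theorem~\ref{thm:rate}, the bound on the sum rate of $\mathcal S$ decreases by at most $|\mathcal S|\epsilon$.

For the broadcast channel, each successive decoding step treats the undecoded signals as noise. Their variance has not increased, so Theorem~\ref{thm:rate} with a single input shows that each step loses at most $\epsilon$.
\end{proof}

\section{Expansion Source Coding}
\label{sec:source}

\subsection{Gaussian Source Coding Problem Setup}

Consider an i.i.d.\ standard Gaussian source $\X$ under squared error, for which $R(D)=\frac12\log(1/D)$ when $0<D<1$. We seek a test channel whose output $\tilde\X$ is an affine function of mutually independent bits $\B_1,\dots,\B_m$. Each level then has a single binary codebook, and the decoder adds the scaled codewords. The encoder selects the codewords in turn. By the covering lemma \cite{ElGamal}, level $l$ needs rate $I(\B_l;\X,\B_1,\dots,\B_{l-1})$. Since the bits are independent, these rates sum to $I(\X;\B_1,\dots,\B_m)$.

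\subsection{Expansion Coding for Gaussian Source}

For the exponential source, \cite{Si} proves a constant gap to the rate distortion function with a number of levels proportional to the rate. For the Gaussian source, the gap can be made arbitrarily small at a logarithmic additional cost.

\begin{theorem}
\label{thm:source}
For $0<D<1$ and $0<\epsilon\le1/2$, there is such a test channel with $m\le A(R(D)+\log(1/\epsilon))$ levels satisfying
\[
\E[(\X-\tilde\X)^2]\le D,\qquad I(\X;\B_1,\dots,\B_m)\le R(D)+\epsilon.
\]
\end{theorem}
\begin{proof}
Let $D'=4^{-\epsilon}D$, so that $D'\le(1-\epsilon)D$, and let $J=k=\lceil\log(6/(\epsilon D))\rceil$. Talagrand's inequality \cite{Talagrand} states that any variable can be coupled with $\G$ so that their mean squared difference is at most twice its relative entropy from $\G$ in nats. Hence the digits of Theorem~\ref{thm:expansion} can be coupled with $\G$ so that
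\[
\E[(\G-\hat\G_J)^2]\le2(2\cdot2^{-k}+4^{-J})\le\epsilon D.
\]
Let $\G'$ be a standard Gaussian variable independent of $\G$ and the digits. Put
\[
\X=\sqrt{1-D'}\,\G+\sqrt{D'}\,\G',\qquad\tilde\X=\sqrt{1-D'}\,\hat\G_J.
\]
The distortion is at most $D'+\epsilon D\le D$. By data processing, the rate is at most $I(\X;\G)=R(D)+\epsilon$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Expansion coding does not require an exactly decomposable distribution. For $\SNR\ge1$ and small $\epsilon$, the AWGN channel needs $C+\Theta(\log(1/\epsilon))$ independent additive levels. This has the same form as the count obtained in \cite{Si} for exponential noise at high SNR.

Several questions remain. Our proof establishes the existence of the amplitudes and biases, which depend only on $\epsilon$ up to scaling, but it gives no efficient procedure for computing them. The best constant in front of $\log(1/\epsilon)$ is unknown. For source coding, we have not determined whether the coefficient of $R(D)$ in the number of levels can be reduced to one.

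\begin{thebibliography}{99}

\bibitem{Si}
H.~Si, O.~O. Koyluoglu, K.~Appaiah, and S.~Vishwanath, ``Expansion coding for channel and source coding,'' arXiv:1505.05481, 2015.

\bibitem{Marsaglia}
G.~Marsaglia, ``Random variables with independent binary digits,'' \emph{Ann. Math. Statist.}, vol.~42, no.~6, 1971.

\bibitem{Koyluoglu}
O.~O. Koyluoglu, K.~Appaiah, H.~Si, and S.~Vishwanath, ``Expansion coding: Achieving the capacity of an AEN channel,'' arXiv:1202.1572, 2012.

\bibitem{Cramer}
H.~Cram\'er, ``\"Uber eine Eigenschaft der normalen Verteilungsfunktion,'' \emph{Math. Z.}, vol.~41, 1936.

\bibitem{Duan}
L.~Duan, B.~Rimoldi, and R.~Urbanke, ``Approaching the AWGN channel capacity without active shaping,'' in \emph{Proc. IEEE ISIT}, 1997.

\bibitem{MaPing}
X.~Ma and L.~Ping, ``Coded modulation using superimposed binary codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~12, 2004.

\bibitem{Cronie}
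H.~S. Cronie, ``Signal shaping for bit-interleaved coded modulation on the AWGN channel,'' \emph{IEEE Trans. Commun.}, vol.~58, no.~12, 2010.

\bibitem{WuVerdu}
Y.~Wu and S.~Verd\'u, ``The impact of constellation cardinality on Gaussian channel capacity,'' in \emph{Proc. Allerton Conference}, 2010.

\bibitem{AbbeBarron}
E.~Abbe and A.~Barron, ``Polar coding schemes for the AWGN channel,'' in \emph{Proc. IEEE ISIT}, 2011.

\bibitem{MaWuYang}
Y.~Ma, Y.~Wu, and P.~Yang, ``On the best approximation by finite Gaussian mixtures,'' arXiv:2404.08913, 2024.

\bibitem{Liu}
L.~Liu, Y.~Yan, C.~Ling, and X.~Wu, ``Construction of capacity-achieving lattice codes: Polar lattices,'' \emph{IEEE Trans. Commun.}, vol.~67, no.~2, 2019.

\bibitem{Klartag}
B.~Klartag and S.~Sodin, ``Variations on the Berry--Esseen theorem,'' arXiv:1002.3970, 2010.

\bibitem{Kuperberg}
G.~Kuperberg, ``Special moments,'' arXiv:math/0408360, 2004.

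\bibitem{Kemp}
A.~W. Kemp, ``Characterizations of a discrete normal distribution,'' \emph{J. Statist. Plann. Inference}, vol.~63, 1997.

\bibitem{Salminen}
P.~Salminen and C.~Vignat, ``Probabilistic aspects of Jacobi theta functions,'' arXiv:2303.05942, 2023.

\bibitem{Totik}
V.~Totik, \emph{Weighted Approximation with Varying Weight}. Springer, 1994.

\bibitem{BRV}
A.~Bondarenko, D.~Radchenko, and M.~Viazovska, ``Optimal asymptotic bounds for spherical designs,'' \emph{Ann. of Math.}, vol.~178, 2013.

\bibitem{Kane}
D.~M. Kane, ``Small designs for path-connected spaces and path-connected homogeneous spaces,'' \emph{Trans. Amer. Math. Soc.}, vol.~367, 2015.

\bibitem{Linnik}
Yu.~V. Linnik and I.~V. Ostrovskii, \emph{Decomposition of Random Variables and Vectors}. American Mathematical Society, 1977.

\bibitem{ElGamal}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

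\bibitem{Ozarow}
L.~H. Ozarow and A.~D. Wyner, ``On the capacity of the Gaussian channel with a finite number of input levels,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, no.~6, 1990.

\bibitem{Talagrand}
M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.

\bibitem{Zygmund}
A.~Zygmund, \emph{Trigonometric Series}, 3rd~ed. Cambridge University Press, 2002.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:match}}
\label{app:match}

We prescribe the imaginary part of the cumulant generating function on the boundary of a domain, up to a bounded error. We then make the first $k$ Fourier coefficients of the error vanish. The constant $\delta\le1/100$ is fixed at the end of Step 2, and until then the $O(\cdot)$ bounds are uniform in $\delta$. Here $\|\cdot\|$ is the supremum norm and $\Log$ is the principal logarithm.

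\subsection*{Step 1: The domain}

Define
\[
w(t)\triangleq\arcsin(\delta\sech t),\qquad\Omega\triangleq\{t+iy:|y|<w(t)\}.
\]
The function $w$ is even and decreasing in $|t|$, and $w'=-\tanh t\,\tan w$. Consequently
\begin{equation}
\delta\sech t\le w(t)\le2\delta\sech t,\qquad|w'|,|w''|\le2w,\qquad w(t)\le w(\tau)e^{2|t-\tau|}.
\label{eq:w}
\end{equation}
Since $\im\sinh(t+iy)=\cosh t\sin y$, the function $\sinh$ maps $\Omega$ conformally onto the strip $|\im z|<\delta$. Thus
\[
\zeta(s)\triangleq\tanh\Bigl(\frac{\pi\sinh s}{4\delta}\Bigr)
\]
maps $\Omega$ conformally onto the unit disc, commutes with conjugation, and fixes $0$. The boundary point $t+iw(t)$ is sent to $e^{i\theta(t)}$, where
\begin{equation}
\cos\theta=\tanh\xi,\qquad\sin\theta=\sech\xi,\qquad\xi(t)=\frac{\pi}{2\delta}\sinh t\,\cos w(t).
\label{eq:theta}
\end{equation}
The map $\theta$ is a homeomorphism from $\mathbb R$ onto $(0,\pi)$. Because $\delta^2-t^2\le\delta^2\sech^2t$, the domain contains the disc $|s|<\delta$. On that disc, the Schwarz lemma gives
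\begin{equation}
|\zeta(s)|\le|s|/\delta.
\label{eq:schwarz}
\end{equation}

\subsection*{Step 2: The contribution of one level}

To each real $\tau\ne0$, associate the level with
\[
a(\tau)=\frac{\pi\sgn\tau}{w(\tau)},\qquad p(\tau)=\frac1{1+e^{a(\tau)\tau}}<\frac12.
\]
The zeros of \eqref{eq:mgf} are $\tau+i(2j+1)w(\tau)$ for $j\in\mathbb Z$, and none lies in $\Omega$. Let $\ell_\tau(s)$ be the branch of $\ln(1+e^z)$, with $z=a(\tau)(s-\tau)$, that is analytic on $\Omega$ and real on $\mathbb R$. It equals $\Log(1+e^z)$ where $\re z<0$, and $z+\Log(1+e^{-z})$ where $\re z>0$. So $\im\ell_\tau$ is bounded on $\Omega$, and it has a limit $\psi(t,\tau)$ at $t+iw(t)$ for every $t\ne\tau$. Put
\[
r=\frac{\pi|t-\tau|}{w(\tau)},\qquad\mu=\frac{w(t)-w(\tau)}{t-\tau}=\int_0^1w'(\tau+\lambda(t-\tau))\,d\lambda.
\]
At that boundary point, $s-\tau=(t-\tau)(1+i\mu)+iw(\tau)$. Therefore
\begin{equation}
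\psi(t,\tau)=\frac{\pi w(t)}{w(\tau)}\bigl(\mathbf 1_{\{0<\tau<t\}}-\mathbf 1_{\{t<\tau<0\}}\bigr)+\kappa(t,\tau),
\label{eq:psi}
\end{equation}
where $\kappa(t,\tau)=\Phi(r,\mu)\triangleq\im\Log(1-e^{-r(1+i\mu)})$.

We show that $\kappa$ is a small correction. With $\beta(z)=z/(e^z-1)$, we have
\[
\Phi(r,0)=0,\qquad\partial_\mu\Phi=\re\frac{\beta(r(1+i\mu))}{1+i\mu},\qquad\partial_r\partial_\mu\Phi=\re\beta'(r(1+i\mu)).
\]
In the sector $|\arg z|\le\pi/4$, both $\beta$ and $\beta'$ are $O(e^{-\re z/2})$. Hence, for $|\mu|\le1$,
\[
|\partial_\mu\Phi|=O(e^{-r/2}),\qquad|\Phi|+|\partial_r\Phi|=O(|\mu|e^{-r/2}).
\]
The same formulas show that $\Phi$ extends continuously to $r=0$, so $\kappa$ is continuous across $t=\tau$. By \eqref{eq:w}, we have $|\mu|\le1$, $|t-\tau|\le\delta r$, and
\[
|\mu|+|\partial_t\mu|+|\partial_\tau\mu|=O\bigl(w(\tau)e^{2\delta r}\bigr),\qquad|\partial_tr|,|\partial_\tau r|\le\frac{\pi}{w(\tau)}+2r.
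\]
The chain rule now gives, for $t\ne\tau$,
\begin{equation}
|\kappa|+|\partial_t\kappa|+|\partial_\tau\kappa|=O(e^{-r/3})=O\bigl(e^{-|t-\tau|/(3\delta)}\bigr).
\label{eq:kappa}
\end{equation}

This has two consequences. First, $\psi(t,\tau)\to0$ as $|\tau|\to\infty$, and $\psi(t,\cdot)$ has total variation at most $2\pi+O(\delta)$. Indeed, as $\tau$ moves from $0$ to $t$, the modulus of the first term in \eqref{eq:psi} increases to $\pi$, and it then drops to $0$.

Second, for bounded continuous $f$, define
\[
Kf(t)\triangleq\frac1\pi\int_{\mathbb R}\kappa(t,\tau)\frac{w(\tau)}{w(t)}f(\tau)\,d\tau.
\]
The kernel is continuous. By \eqref{eq:w} and \eqref{eq:kappa}, both the kernel and its derivative in $t$ are $O(e^{-|t-\tau|/(4\delta)})$. Thus $Kf$ is continuously differentiable, and $\|(Kf)'\|=O(\delta)\|f\|$.

We now fix $\delta$ so small that, for all $t$ and $f$,
\begin{equation}
\text{the total variation of }\psi(t,\cdot)\text{ is at most }8,\qquad\|(Kf)'\|\le\tfrac14\|f\|.
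\label{eq:small}
\end{equation}

\subsection*{Step 3: Placing the levels}

Let $g$ be a continuously differentiable function with
\begin{equation}
\|g'-N\|\le N/4.
\label{eq:slope}
\end{equation}
By \eqref{eq:small} and the Neumann series, the equation $f+(Kf)'=g'$ has a unique bounded continuous solution, which depends continuously on $g'$ in the supremum norm. It satisfies $\|f\|\le5N/3$, and so $\|f-N\|\le N/4+5N/12=2N/3$. In particular, $f>0$. Define
\[
\nu(\tau)\triangleq\frac1\pi\int_0^\tau w(x)f(x)\,dx,\qquad\mathcal T_g\triangleq\{\tau:\nu(\tau)\in\mathbb Z+\tfrac12\}.
\]
The function $\nu$ is strictly increasing, and its range is an open interval of length at most $10\delta N/3$. Thus $\mathcal T_g$ has at most $N$ points, and $0\notin\mathcal T_g$. By \eqref{eq:psi},
\[
\int\psi(t,\tau)\,d\nu(\tau)=w(t)\Bigl[\int_0^tf(x)\,dx+Kf(t)\Bigr]=w(t)\bigl[g(t)+\gamma_g\bigr],
\]
where $\gamma_g=Kf(0)-g(0)$.

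The step function $\lfloor\nu+\frac12\rfloor$ has unit jumps at the points of $\mathcal T_g$ and differs from $\nu$ by at most $\frac12$. For $t\notin\mathcal T_g$, it has no jump in common with $\psi(t,\cdot)$. Integration by parts and \eqref{eq:small} then show that
\begin{equation}
Q_g(t)\triangleq\sum_{\tau\in\mathcal T_g}\psi(t,\tau)-w(t)\bigl[g(t)+\gamma_g\bigr]\qquad\text{satisfies}\qquad|Q_g(t)|\le4.
\label{eq:Q}
\end{equation}

We also need continuity in $g$. Suppose that $g_j$ satisfy \eqref{eq:slope} and that $g_j'\to g'$ uniformly. Then $\nu_j\to\nu$ uniformly, and $g_j+\gamma_{g_j}\to g+\gamma_g$ pointwise. For each half-integer in the range of $\nu$, the corresponding point of $\mathcal T_{g_j}$ converges to that of $\mathcal T_g$. The other points of $\mathcal T_{g_j}$, at most $N$ in number, leave every compact set, so their contribution to \eqref{eq:Q} vanishes. Hence $Q_{g_j}(t)\to Q_g(t)$ for every $t\notin\mathcal T_g$.

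\subsection*{Step 4: The fixed point}

The function $\Lambda(s)=\ln\E[e^{s\mathsf W}]$ is the sum of $\Log\cosh(bs)$ over the weights $b$ of $\mathsf W$. It is analytic for $|\im s|<\pi/2$. For $|\im s|\le\pi/4$, the bounds $|\tanh|\le1$ and $|\sech^2|\le2$ give $|\Lambda'|\le2k$ and $|\Lambda''|\le4k$. Our target is
\[
F(s)\triangleq Ns^2/2-\Lambda(s).
\]
Its imaginary part is bounded on $\Omega$, since $|t|w(t)$ is bounded. Put
\[
g_0(t)\triangleq\frac{\im F(t+iw(t))}{w(t)}=Nt-\int_0^1\re\Lambda'(t+i\lambda w(t))\,d\lambda.
\]
Then $\|g_0'-N\|\le8k$.

Let $\mathcal P$ be the compact convex set of real sine polynomials $\varphi(\theta)$ of degree less than $2k$ with $\|\varphi\|\le12$. For $\varphi\in\mathcal P$, put
\[
g_\varphi(t)\triangleq g_0(t)+\frac{\varphi(\theta(t))}{w(t)}.
\]
Bernstein's inequality \cite{Zygmund} gives $\|\varphi'\|\le24k$. As $\varphi(0)=\varphi(\pi)=0$, it follows that $|\varphi(\theta)|\le12\pi k\sin\theta$ on $[0,\pi]$. By \eqref{eq:theta}, we have $|\theta'|=|\xi'|\sech\xi$ and $|\xi|\ge|\sinh t|$. Both $|\xi'|$ and $1/w$ are $O(\cosh t)$. Therefore
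\[
|g_\varphi'(t)-g_0'(t)|=O\bigl(k\cosh^2t\,\sech(\sinh t)\bigr)=O(k),
\]
uniformly in $t$ and $\varphi$, with a constant that does not depend on $N$. Choose $A_0$ so large that, with $N=A_0k$, every $g_\varphi$ satisfies \eqref{eq:slope}.

Regard $Q_{g_\varphi}$ as a function of $\theta\in(0,\pi)$, and let $Q_\varphi$ be its odd $2\pi$-periodic extension. Let $V=2\sigma_{2k-1}-\sigma_{k-1}$ be the de la Vall\'ee Poussin operator, where $\sigma_n$ is the Fej\'er mean of degree $n$. It preserves the Fourier coefficients of order at most $k$, removes those of order at least $2k$, and has norm at most $3$ on $L^\infty$ \cite{Zygmund}. By \eqref{eq:Q}, the map $\varphi\mapsto-VQ_\varphi$ sends $\mathcal P$ into itself. It is continuous by Step 3 and bounded convergence. Brouwer's theorem provides $\varphi\in\mathcal P$ with
\begin{equation}
\varphi=-VQ_\varphi.
\label{eq:fixed}
\end{equation}

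\subsection*{Step 5: The cumulants}

For this $\varphi$, write $\mathcal T=\mathcal T_{g_\varphi}$ and $\gamma=\gamma_{g_\varphi}$, and expand
\[
\Psi(s)\triangleq\sum_{\tau\in\mathcal T}\ell_\tau(s)-F(s)-\gamma s=\sum_{j\ge0}\alpha_j\zeta(s)^j,\qquad s\in\Omega.
\]
The coefficients $\alpha_j$ are real, and $\im\Psi$ is bounded. By \eqref{eq:Q} and \eqref{eq:fixed}, the boundary values of $\im\Psi$ are $Q_\varphi+\varphi=Q_\varphi-VQ_\varphi$, except at finitely many points. Bounded convergence along radii gives
\[
\alpha_j=\frac2\pi\int_0^\pi(Q_\varphi-VQ_\varphi)(\theta)\sin j\theta\,d\theta,\qquad j\ge1.
\]
Hence $\alpha_1=\dots=\alpha_k=0$, and $|\alpha_j|\le32$ for $j>k$. By \eqref{eq:schwarz}, the function $\Delta=\Psi-\Psi(0)$ obeys the bound in \eqref{eq:match}.

Take independent bits $\B_\tau$ with parameters $p(\tau)$, and put $\mathsf T=\sum_{\tau\in\mathcal T}a(\tau)\B_\tau-\gamma+\mathsf W$. By \eqref{eq:mgf}, we have $\E[e^{s\mathsf T}]=e^{Ns^2/2+\Delta(s)}$. In particular $\E[\mathsf T]=0$, so $\gamma=\sum_\tau a(\tau)p(\tau)$ and $\mathsf T$ has the required form. \hfill$\square$

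\section{Proof of Theorem~\ref{thm:expansion}}
\label{app:expansion}

It suffices to prove the theorem for large $k$ with the bound $O(e^{-ck})$ in place of $2^{-k}$, because $k$ can then be replaced by a constant multiple of itself. We work in nats.

We first choose the weights. If $b$ is uniform on $[0,1]$ and $|\omega|\ge\delta/2$, then
\[
\E[\cos^2(b\omega)]=\frac12+\frac{\sin2\omega}{4\omega}\le\gamma_0
\]
for an absolute constant $\gamma_0<1$. Averaging over independent weights, we find $b_1,\dots,b_k\in[0,1]$ with
\begin{equation}
\int_{|\omega|>\delta/2}\omega^{-2}\prod_{j=1}^k\cos^2(b_j\omega)\,d\omega\le4\gamma_0^k/\delta.
\label{eq:high}
\end{equation}
Apply Lemma~\ref{lem:match} with these weights, and put $\hat\G=\mathsf T/\sqrt N$. It has the form \eqref{eq:expansion} with $L\le N+k$ and $u=N^{-1/2}$. By \eqref{eq:match}, its first $k$ cumulants, and hence its first $k$ moments, agree with those of $\G$.

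For $|\omega|\le\delta/2$, \eqref{eq:match} gives $|\E[e^{i\omega\mathsf T}]-e^{-N\omega^2/2}|=O(2^{-k})$. For $|\omega|>\delta/2$, the quantity $|\E[e^{i\omega\mathsf T}]|^2$ is at most the integrand in \eqref{eq:high}, while $e^{-N\omega^2}$ has integral $O(e^{-ck})$ over this range. Let $f$ and $\phi$ be the densities of $\hat\G$ and $\G$. Plancherel's theorem yields $\|f-\phi\|_2^2=O(\sqrt Ne^{-ck})$. After decreasing $c$, we have $\|f-\phi\|_2\le\eta\triangleq e^{-ck}$ for large $k$.

Put $M=\sqrt{2\ln(1/\eta)}$, which is at least $1$ for large $k$. On $|x|\le M$, we have $\phi\ge\eta/\sqrt{2\pi}$, so
\[
\int_{|x|\le M}f\ln\frac f\phi\le\int_{|x|\le M}\Bigl[\frac{(f-\phi)^2}{\phi}+f-\phi\Bigr]\le\eta\sqrt{2\pi}+\eta\sqrt{2M}.
\]
On the complement,
\begin{align*}
\int_{|x|>M}f\ln\frac f\phi
&\overset{(a)}{\le}\int_{|x|>M}\bigl[f^2+(1+x^2)f\bigr]\\
&\overset{(b)}{\le}2\eta^2+\int_{|x|>M}\bigl[2\phi^2+(1+x^2)\phi\bigr]+\int_{|x|\le M}(1+x^2)(\phi-f)\\
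&\overset{(c)}{=}O(\eta M^3),
\end{align*}
where
\begin{itemize}
\item[$(a)$] uses $\ln f\le f$ and $\ln(1/\phi)\le1+x^2$;
\item[$(b)$] uses $f^2\le2(f-\phi)^2+2\phi^2$ and $\int(1+x^2)f=\int(1+x^2)\phi$;
\item[$(c)$] follows from Gaussian tail bounds and the Cauchy--Schwarz inequality.
\end{itemize}
Thus $D(\hat\G\|\G)=O(\eta M^3)=O(e^{-ck/2})$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:converse}}
\label{app:converse}

We work in nats, in which the hypothesis $D(\Y\|\G)\le\epsilon$ still holds. Absorbing constant summands into the mean only decreases $m$. We may therefore write
\[
\Y=\mu+\sum_{l=1}^ma_l(\B_l-p_l)+\sigma\Z,\qquad a_l\ne0,\quad0<p_l\le\tfrac12,
\]
with $\Z$ standard Gaussian. Put $M=\sqrt{\ln(1/\epsilon)}$. By the choice of $\epsilon_1$, we may assume that $M$ exceeds any given absolute constant.

Any variable $\mathsf V$ with mean $\mu'$ and variance $v$ satisfies
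\begin{equation}
D(\mathsf V\|\G)\ge\tfrac12(\mu'^2+v-1-\ln v).
\label{eq:moments}
\end{equation}
Applied to $\Y$, this gives
\begin{equation}
|\mu|\le1,\qquad\sum_la_l^2p_l(1-p_l)\le2.
\label{eq:var}
\end{equation}
By Pinsker's inequality, the total variation distance between $\Y$ and $\G$ is at most $e^{-M^2/2}$. Hence
\begin{equation}
\Pr\{|\Y|\ge y\}\le2e^{-y^2/2},\qquad0\le y\le M.
\label{eq:tail}
\end{equation}

\subsection*{Step 1: A level is rare or has bounded amplitude}

We claim that every level satisfies
\begin{equation}
p_l\le2e^{-M^2/32}\qquad\text{or}\qquad|a_l|\le\frac{16}M\Bigl(\pi+\ln\frac1{p_l}\Bigr).
\label{eq:dichotomy}
\end{equation}
Omit the index, and write $\Y=\Y'+a\B$ with $\Y'$ independent of $\B$. If $|a|>M/2$, then one of $\Y'$ and $\Y'+a$ has modulus at least $M/4$. So $p\le\Pr\{|\Y|\ge M/4\}$, and \eqref{eq:tail} gives the first alternative.

Now let $|a|\le M/2$. The number $z=(\ln\frac{1-p}p+i\pi)/a$ satisfies $\E[e^{za\B}]=0$, and the second alternative follows once we show that $|z|>M/16$. Suppose that $|z|\le M/16$. Put $\chi(y)=e^{zy}\mathbf 1_{\{|y|\le M\}}$, so that $|\chi|\le e^{M^2/16}$. When both $\Y'$ and $\Y'+a$ lie in $[-M,M]$, we have $\E[\chi(\Y)|\Y']=0$. Otherwise $|\Y|\ge M/2$. Using in turn \eqref{eq:tail}, the total variation bound, and the Cauchy--Schwarz inequality, we obtain
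\begin{align*}
|\E[\chi(\Y)]|&\le2e^{M^2/16-M^2/8},\\
|\E[\chi(\G)]-\E[\chi(\Y)]|&\le2e^{M^2/16-M^2/2},\\
|e^{z^2/2}-\E[\chi(\G)]|&\le e^{M^2/256-M^2/4}.
\end{align*}
Together these give $|e^{z^2/2}|\le5e^{-M^2/16}$. For large $M$, this contradicts $|e^{z^2/2}|\ge e^{-M^2/512}$, which proves \eqref{eq:dichotomy}.

\subsection*{Step 2: Conditioning on a large output}

Put $x=M/1000$, and define
\[
\mathcal E\triangleq\{x\le\Y\le x+1\},\qquad\lambda\triangleq\ln\frac1{\Pr\{\mathcal E\}},\qquad q_l\triangleq\Pr\{\B_l=1|\mathcal E\}.
\]
The total variation bound gives $\lambda\le(x+1)^2/2+2\le9x^2/16$. Let $\B=(\B_1,\dots,\B_m)$. The conditional law of $(\B,\Z)$ given $\mathcal E$ has relative entropy $\lambda$ from the unconditional law, which is a product. Writing $d(\cdot\|\cdot)$ for binary relative entropy, we get
\begin{equation}
\sum_ld(q_l\|p_l)+D(P_{\Z|\mathcal E}\|P_\Z)\le\lambda.
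\label{eq:budget}
\end{equation}
By \eqref{eq:moments}, the conditional mean of $\Z$ is at most $\sqrt{2\lambda}$, and its conditional variance is at most $4\lambda+2$. Since $\E[\Y|\mathcal E]\ge x$ and $\sigma^2\le1/2$, it follows that
\begin{equation}
\sum_l|a_l||q_l-p_l|\ge x-1-\sqrt\lambda\ge x/5.
\label{eq:shift}
\end{equation}

Next we bound the entropy of the levels. Let $\phi_x$ be the Gaussian density conditioned on $[x,x+1]$, which is at most $e^{x+1/2}$. By the chain rule, the relative entropy of $P_{\Y|\mathcal E}$ from $\phi_x$ is at most $\epsilon e^\lambda\le1$. Hence $h(\Y|\mathcal E)\ge-x-2$. With $H(\cdot)$ the binary entropy function,
\begin{align*}
\sum_lH(q_l)&\ge I(\B;\Y|\mathcal E)=h(\Y|\mathcal E)-h(\sigma\Z|\B,\mathcal E)\\
&\ge-x-2+\ln\frac1\sigma-\tfrac12\ln\bigl(2\pi e(4\lambda+2)\bigr)\ \ge\ \ln\frac1\sigma-2x.
\end{align*}
Without conditioning, $h(\Y)\ge\frac12\ln2\pi-\epsilon$, so $\sum_lH(p_l)\ge I(\B;\Y)\ge\ln(1/\sigma)-1$. Define
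\[
\rho\triangleq m\ln2-\ln\frac1\sigma+2x.
\]
Since $\ln2-H(q)\ge2(q-\frac12)^2$, both $\sum_l(q_l-\frac12)^2$ and $\sum_l(p_l-\frac12)^2$ are at most $\rho/2$. Therefore
\begin{equation}
\sum_l(q_l-p_l)^2\le2\rho,\qquad\#\{l:p_l<\tfrac14\}\le8\rho.
\label{eq:few}
\end{equation}

\subsection*{Step 3: Bounding the shift}

We split the sum in \eqref{eq:shift} into three groups.
\begin{enumerate}
\item For the levels with $p_l\ge1/4$, \eqref{eq:var} gives $\sum a_l^2\le32/3$. By \eqref{eq:few} and the Cauchy--Schwarz inequality, they contribute at most $5\sqrt\rho$.

\item For the levels with $p_l\le2e^{-M^2/32}$, we use $|q_l-p_l|\le e^\lambda p_l$. By \eqref{eq:var} and \eqref{eq:few}, they contribute at most
\[
e^\lambda\Bigl(\sum a_l^2p_l\Bigr)^{1/2}\Bigl(\sum p_l\Bigr)^{1/2}\le8e^{\lambda-M^2/64}\sqrt\rho\le\sqrt\rho.
\]

\item The remaining levels number at most $8\rho$ and satisfy the second alternative in \eqref{eq:dichotomy}. From $q\ln(1/p)\le d(q\|p)+\ln2$ and $p\ln(1/p)\le1/e$, we get
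\[
|q-p|\bigl(\pi+\ln(1/p)\bigr)\le d(q\|p)+5.
\]
By \eqref{eq:budget}, these levels contribute at most $\frac{16}M(\lambda+40\rho)\le x/50+\rho/x$.
\end{enumerate}
Combining the three bounds with \eqref{eq:shift} gives
\[
x/5\le6\sqrt\rho+x/50+\rho/x,
\]
which forces $\sqrt\rho\ge x/40$. Hence, for large $M$,
\[
m\ln2-\ln\frac1\sigma\ge\frac{x^2}{1600}-2x\ge cM^2=c\ln\frac1\epsilon.
\]
Dividing by $\ln2$ completes the proof. \hfill$\square$

\end{document}
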